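# Unbiased Level Estimators for Functional Integrals with Unbounded and Singular Potentials

Claude

*Autonomous unpublished manuscript*

A class of Monte Carlo estimators for exponential functional integrals of the Brownian bridge is constructed. They use finitely many point values of a measurable potential $c$, and no bounds on it. The basic estimator is unbiased whenever the functional integral of the positive part of $c$ is finite, however large or singular the negative part may be. For $c\le0$, at most two values are needed on the average. Among conditions given by an upper envelope of $c$, this one cannot be weakened for any method using only point values. For $c\le 0$, the variance of the basic estimator is determined exactly. Its variance is also shown to be finite for Lennard-Jones systems, including those with Coulomb forces if no two particles coincide at the end points.

## 1. INTRODUCTION

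Heat kernels of Schrödinger operators and transition densities of many diffusions can be written in terms of the functional integral

$$I_c:=E\exp\Big(\int_{t_0}^t c(s,w(s))\,ds\Big).\tag{1.1}$$

Here $w$ is the Brownian bridge in $R^d$ with $w(t_0)=x_0$ and $w(t)=x$. The *potential* $c$ is a Borel function on $D:=[t_0,t]\times R^d$ with values in $[-\infty,\infty)$. Confining and repulsive forces make up its negative part $c^-$, which is usually unbounded. We put $\tau:=t-t_0$ and abbreviate the integral in the exponent by $\int c$.

An estimator $\eta$ is unbiased if $E|\eta|<\infty$ and $E\eta=I_c$. Wagner [16, 17] obtained such estimators from the exponential series. The main theorem of [17] states that his multi-step estimators are unbiased exactly when they are integrable. For the concrete estimator analyzed there, with reference potential $c_0$ and without shift, this means

$$I_{|c-c_0|+c_0}<\infty\tag{1.2}$$

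(cf. [17, Theorem 2.3 and Proposition 5.1]). For $c_0=0$ the condition is $I_{|c|}<\infty$, so that repulsion counts as if it were attraction. The second moment involves the exponential of $\int(c-c_0)^2$ [17, Proposition 5.3].

Later work has proceeded mainly along three lines.

— The Poisson estimator [2] is a form of the series estimator and has the same kind of integrability condition. Low-variance versions are used in light transport [8].

— The generalized Poisson estimator [5] is nonnegative and can have finite variance for unbounded potentials. It requires bounds for $c$ along the simulated trajectory, and hence information beyond point values. A known bound is also required in the recent paper [14]. The method of [11] learns a bound during the computation and is consistent rather than unbiased.

— Randomly truncated sums [10, 13] remove the bias of a convergent approximation. The truncation law has to be matched to a rate of convergence. For functions of an expectation, such rates are derived from moment assumptions (cf. [3, 4]).

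Our aim is to remove the condition on the negative part altogether, without using any further information about $c$. We replace (1.2) by

$$I_{\max(c,c_0)}<\infty,\tag{1.3}$$

with an explicit bound on the mean number of function values. We prove that no method based on point values can improve on such an envelope condition. We also show that sufficiently steep negative parts, which need not have any finite moment along the trajectory, leave all moments of the one-step estimator finite.

The estimators and the main theorems are stated in Section 2 and compared with those of [17] in Section 3. Section 4 contains the proofs. Explicit conditions for finite moments are derived in Section 5 and applied to particle systems in Section 6. Section 7 discusses the limits of the results.

## 2. LEVEL ESTIMATORS; BASIC IDEAS AND RESULTS

The construction combines three ideas:

— the potential is cut off at a level $u$, and the exponential is written as an integral over $u$;

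— a single value of the potential gives an estimate of the logarithmic derivative with respect to $u$, and this estimate vanishes above a known level;

— the remaining factor is estimated from Poisson points under the graph of the potential, as in [1], but the points are examined in order of height, so that no upper bound is needed.

We begin with a fixed measurable function $f:J\to[-\infty,\infty)$ on a bounded interval $J$. Lebesgue measure is denoted by $|\cdot|$. For $u\ge0$, put

$$G_\pm(u):=|\{s\in J:\pm f(s)>u\}|,\qquad G:=G_++G_-,$$

$$a(u):=\int_0^uG_+=\int_J\min(f^+,u)\,ds,\qquad b(u):=\int_0^uG_-=\int_J\min(f^-,u)\,ds.\tag{2.1}$$

If $a(\infty)<\infty$, then integrating the derivative of $e^{a-b}$ gives

$$\exp\Big(\int_Jf\,ds\Big)=1+\int_0^\infty\big(G_+(u)-G_-(u)\big)\,e^{a(u)-b(u)}\,du.\tag{2.2}$$

The integral converges absolutely even if $b(\infty)=\infty$, because $\int_0^\infty G_-e^{-b}\,du\le1$.

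Fix a parameter $\gamma\ge1$. Consider the following independent random objects:

— times $S_0,S_1,\dots$, uniformly distributed in $J$;

— levels $U_1<U_2<\cdots$, forming a Poisson process on $(0,\infty)$ with rate $\gamma|J|$;

— marks $B_1,B_2,\dots\in\{0,1\}$ with mean $1/\gamma$.

We call $U_j$ a *gain point* if $f(S_j)>U_j$. We call it a *killing point* if $f(S_j)<-U_j$ and $B_j=1$. Let $R$ be the first killing point, with $R=\infty$ if there is none. Put

$$M:=|f(S_0)|,\qquad Y(u):=(1+1/\gamma)^{\text{number of gain points in }(0,u]}.$$

The *level estimator* is

$$\xi(f):=1+|J|\,\operatorname{sign}f(S_0)\int_0^{\min(M,R)}Y(u)\,du.\tag{2.3}$$

To compute it, one evaluates $f(S_0)$ and then runs through the levels $U_j<M$ until a killing point is found. This takes

$$N(f):=1+\#\{j:U_j<M,\ U_j\le R\}$$

values of $f$.

Next we insert (2.3) into the multi-step scheme of [17]. Let $m_0(s_1,y_1,s_2,y_2)$ be the law of the bridge with the indicated end points, where $t_0\le s_1<s_2\le t$. Let $I_c(s_1,y_1,s_2,y_2)$ be the corresponding integral (1.1). The class $K$ consists of the real-valued potentials for which, for all end points, the integral of $|c|$ along the bridge is a.s. finite and $I_c(s_1,y_1,s_2,y_2)<\infty$. For $c_0\in K$, let $m_{c_0}(s_1,y_1,s_2,y_2)$ be the probability measure whose density with respect to $m_0(s_1,y_1,s_2,y_2)$ is proportional to $\exp\int_{s_1}^{s_2}c_0(s,v(s))\,ds$. Omitted end points are $(t_0,x_0,t,x)$.

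Choose $c_0\in K$, a partition $t_0<t_1<\dots<t_{n+1}=t$, and a positive probability density $P$ on $(R^d)^n$. Let $\pi$ be the density of $(v(t_1),\dots,v(t_n))$ under $m_{c_0}$. Generate $(x_1,\dots,x_n)$ from $P$, put $x_{n+1}:=x$, and join consecutive points by independent pieces with the laws $m_{c_0}(t_i,x_i,t_{i+1},x_{i+1})$. Call the resulting path $v$, and let $f_i$ be the function $(c-c_0)(s,v(s))$ on $[t_i,t_{i+1}]$. We define

$$\eta:=I_{c_0}\,\frac{\pi(x_1,\dots,x_n)}{P(x_1,\dots,x_n)}\prod_{i=0}^n\xi(f_i),\qquad N:=\sum_{i=0}^nN(f_i),\tag{2.4}$$

where the factors are independent given $v$. The path is generated only at the times at which it is needed. As in [17], an implementation requires that $I_{c_0}$ and the $m_{c_0}$-process be known, which is the case for $c_0=0$ and for the harmonic oscillator.

The case $n=0$, $c_0=0$ will be called the *one-step estimator*. It is simply $\xi(f)$ with $f(s)=c(s,w(s))$.

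**THEOREM 2.1.** *Let $c$ be any potential, $c_0\in K$, and $\bar c:=\max(c,c_0)$. Then $N<\infty$ a.s. If $I_{\bar c}<\infty$, then*

$$E|\eta|\le2^{n+1}I_{\bar c}\qquad\text{and}\qquad E\eta=I_c.$$

*If in addition $P=\pi$, then*

$$EN\le(n+1)(1+\gamma)+\gamma\log(I_{\bar c}/I_{c_0}).$$

Since $\bar c\le|c-c_0|+c_0$, the theorem covers every potential satisfying (1.2). Its hypothesis and both bounds are unaffected by the size of $(c-c_0)^-$.

In the next theorem $G$, $a$, $b$ are the random functions (2.1) belonging to $f(s)=c(s,w(s))$. We write

$$\kappa_p:=\gamma\big((1+1/\gamma)^p-1\big),\qquad c_{(u)}:=\max(c,-u).$$

**THEOREM 2.2.** *Let $I_{c^+}<\infty$, let $\eta$ be the one-step estimator, and let $p\ge1$. Then*

$$\int_0^\infty u^{p-1}E\big[G(u)e^{-b(u)}\big]du\ \le\ \frac{E|\eta-1|^p}{p\,\tau^{p-1}}\ \le\ \int_0^\infty u^{p-1}E\big[G(u)e^{\kappa_pa(u)-b(u)}\big]du.\tag{2.5}$$

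*In particular,*

$$E(\eta-1)^2\le\tau\,E\Big[\Big(\int c^2\Big)\exp\Big((2+1/\gamma)\int c^+\Big)\Big].\tag{2.6}$$

*If $c\le0$, then*

$$E(\eta-1)^2=2\tau\int_0^\infty\big(I_{c_{(u)}}-I_c\big)\,du.\tag{2.7}$$

*Moreover, $EN^p<\infty$ whenever $E|\eta|^p<\infty$.*

Thus $\int c^2$ appears in (2.6) as a factor, and no longer in the exponent. By (2.7), for $c\le 0$ the variance is finite exactly when the systematic error of the cut-off is integrable over the level.

The remaining two theorems concern arbitrary methods. A *point-value estimator* consists of a random element, whose law does not depend on $c$, and of measurable rules. Given the random element and the values of $c$ found so far, the rules either select a further *node* in $D$, where $c$ is evaluated, or stop and return a real number. The random element may contain entire trajectories. The method may be designed for a given class of potentials, but it learns about the individual $c$ only through the nodes.

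We denote the result by $\eta_c$ and the number of nodes by $N_c$. Unbiasedness is understood to include $N_c<\infty$ a.s.

**THEOREM 2.3.** *Let $h:D\to R$ be measurable with $\int|h|<\infty$ a.s. Let $K(h)$ be the set of real-valued $c\le h$ such that $\int|c|<\infty$ a.s. and $I_c<\infty$. A point-value estimator that is unbiased for all $c\in K(h)$ exists if and only if $I_h<\infty$.*

*If $h$ is continuous and $I_h=\infty$, then every point-value estimator fails to be unbiased for some continuous $c\in K$ with $c\le h$.*

In particular, no point-value estimator is unbiased on all of $K$ (take $h=|y|^4$; cf. Example 2). Among envelopes $h\ge0$, the one-step estimator works for every envelope for which any method works, and it does not need to know $h$.

**THEOREM 2.4.** *Let $\Psi:(0,\infty)\to[0,1]$ be nonincreasing. Consider the class of all $c\in K$ such that $c\le0$ and*

$$E\,|\{s:c(s,w(s))<-u\}|\le\tau\Psi(u),\qquad u>0.$$

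*There is a point-value estimator that is unbiased, with finite variance and finite mean number of nodes, for every member of this class if and only if*

$$\int_0^\infty u\Psi(u)\,du<\infty.$$

*In that case the one-step estimator has these properties.*

No uniformity over the class is assumed in Theorems 2.3 and 2.4.

## 3. EXAMPLES

EXAMPLE 1. Let $c\le0$ and $\gamma=1$. There are no gain points, and the one-step estimator reduces to

$$\eta=1-\tau\min(M,R).$$

It is unbiased for every measurable $c\le0$. Lemma 4.1(ii) below gives $EN=2-I_c\le2$.

One may take $c=-\infty$ on $[t_0,t]\times O$, for an open set $O$, and $c=0$ elsewhere. Then $I_c$ is the probability that the bridge avoids $O$. It is estimated without bias from at most two membership tests on the average. In this special case the construction amounts to inverse binomial sampling (cf. [6]).

EXAMPLE 2. The shift procedure of [16, 17] carries over. Let $d_i$ be a measurable function of $(t_i,x_i,t_{i+1},x_{i+1})$, and let $g$ be the step function equal to $d_i$ on $(t_i,t_{i+1})$. Replace $\xi(f_i)$ in (2.4) by $e^{d_i(t_{i+1}-t_i)}\xi(f_i-d_i)$. The proof of Theorem 2.1, with $c_0+g$ in the role of $c_0$ in the exponents, shows that the estimator is unbiased if

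$$E\exp\int\max(c,\ c_0+g)<\infty.$$

By [17, Proposition 5.1], the absolute mean of the estimator (3.2), (3.5)–(3.8) of that paper equals

$$E\exp\int\max\big(c,\ 2(c_0+g)-c\big).\tag{3.1}$$

The integrand in (3.1) is never smaller than the one above. So the new condition is at least as wide for every choice of $c_0$, $(t_i)$, and the shift.

Consider the quartic oscillator $c(s,y)=-|y|^4$, and let $c_0$ be any quadratic polynomial in $y$. Given $(x_i)$, the exponent in (3.1) is at least $\frac12\int|w|^4-\text{const}$. We have $\int|w|^4\ge\tau^{-3}|\int w|^4$, and $\int w$ is conditionally a nondegenerate Gaussian vector. Hence (3.1) is infinite for every partition and every shift. The same inequality gives $I_{|y|^4}=\infty$. In contrast, the one-step level estimator is unbiased and, by (2.5), has moments of all orders.

EXAMPLE 3. The level estimator can serve as a correction factor for a method designed for bounded potentials. Let $c\le0$, fix $\beta\ge\ell>0$, and put

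$$\zeta:=\prod_j\big(1+c_{(\ell)}(s_j,w(s_j))/\beta\big),$$

where $(s_j)$ is a Poisson process on $[t_0,t]$ with rate $\beta$. This is the Poisson estimator of [2, 16] for the cut-off potential. It satisfies

$$E(\zeta\mid w)=e^{-b(\ell)},\qquad E(\zeta^2\mid w)\le e^{-2b(\ell)+\tau\ell^2/\beta}.$$

Let $\xi$ be a conditionally independent level estimator for $c-c_{(\ell)}$ along $w$. By Lemma 4.1, the product $\zeta\xi$ is unbiased, and $\xi$ takes at most $1+\gamma$ values on the average. Since $\xi\le1$, formula (4.2) below gives

$$E(\xi^2\mid w)\le1+2\tau e^{b(\ell)}\int_\ell^\infty\big(e^{-b(u)}-e^{-b(\infty)}\big)\,du.$$

Consequently,

$$E(\zeta\xi)^2\le e^{\tau\ell^2/\beta}\Big(I_{2c_{(\ell)}}+2\tau\int_\ell^\infty\big(I_{c_{(u)}}-I_c\big)\,du\Big).$$

If (2.7) is finite, the right-hand side tends to $I_{2c}$ as $\ell\to\infty$ and $\beta/\ell^2\to\infty$. The limit is the second moment of $\exp\int c$ itself.

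## 4. PROOFS OF THE THEOREMS OF SECTION 2

The first two theorems follow from a lemma about a fixed function.

**LEMMA 4.1.** *For every measurable $f:J\to[-\infty,\infty)$, we have $N(f)<\infty$ a.s. If $a(\infty)<\infty$, then*

(i) $E\xi(f)=\exp\int_Jf\,ds$ *and* $E|\xi(f)|\le2e^{a(\infty)}$;

(ii) $EN(f)=1+\gamma\int_0^\infty Ge^{-b}\,du\le1+\gamma+\gamma a(\infty)$;

(iii) *for $p\ge1$,*

$$\int_0^\infty u^{p-1}Ge^{-b}\,du\le\frac{E|\xi(f)-1|^p}{p|J|^{p-1}}\le\int_0^\infty u^{p-1}Ge^{\kappa_pa-b}\,du.$$

*Proof.* By the marking theorem (cf. [9]), the gain points and the killing points form independent Poisson processes with the intensities $\gamma G_+(u)$ and $G_-(u)$. Thus $S_0$, $Y$, and $R$ are independent, and

$$\Pr(\pm f(S_0)>u)=\frac{G_\pm(u)}{|J|},\qquad EY(u)^p=e^{\kappa_pa(u)},\qquad\Pr(R>u)=e^{-b(u)}.\tag{4.1}$$

If $\Pr(M=\infty)>0$, then $b(\infty)=\infty$, and so $R<\infty$ a.s. In every case $\min(M,R)<\infty$ a.s., which implies $N(f)<\infty$.

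(i) We have $\xi(f)-1=Z_+-Z_-$, where

$$Z_\pm:=|J|\int_0^\infty1\{\pm f(S_0)>u\}\,1\{R>u\}\,Y(u)\,du.$$

Since $\kappa_1=1$, Tonelli's theorem and (4.1) give $EZ_\pm=\int_0^\infty G_\pm e^{a-b}\,du$. Therefore $EZ_+\le e^{a(\infty)}-1$ and $EZ_-\le e^{a(\infty)}$. The assertion follows from (2.2).

(ii) The event $U_j\le R$ means that no killing point lies below $U_j$. By the Mecke formula (cf. [9]),

$$EN(f)-1=\gamma|J|\int_0^\infty\Pr(M>u)\Pr(R\ge u)\,du=\gamma\int_0^\infty Ge^{-b}\,du.$$

The contributions of $G_+$ and $G_-$ to the last integral are at most $a(\infty)$ and $1$, respectively.

(iii) We have

$$|\xi(f)-1|^p=p|J|^p\int_0^\infty1\{M>u,\ R>u\}\,Y(u)\Big(\int_0^uY\Big)^{p-1}du.$$

The function $Y$ is nondecreasing and at least one. Hence $Y(u)(\int_0^uY)^{p-1}$ lies between $u^{p-1}$ and $u^{p-1}Y(u)^p$. It remains to apply (4.1). ∎

*Proof of Theorem 2.1.* The finiteness of $N$ follows from the lemma.

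Under $m_0$, the pieces of the path are independent bridges given the values at the times $t_i$. The density of $m_{c_0}$ is a product over these pieces. Hence, under $m_{c_0}$, they are conditionally independent with the laws used in (2.4) (cf. [17, Theorem 2.1 and Lemma 4.1]). It follows that $m_{c_0}$ has the positive density $\pi/P$ with respect to the law of $v$.

If $I_{\bar c}<\infty$, then $\int(c-c_0)^+<\infty$ a.s. Conditioning on $v$ and applying Lemma 4.1(i) to each factor, we obtain

$$E|\eta|\le2^{n+1}I_{c_0}\int\exp\Big(\int(c-c_0)^+\Big)\,dm_{c_0}=2^{n+1}I_{\bar c}.$$

The same conditioning now gives

$$E\eta=I_{c_0}\int\exp\Big(\int(c-c_0)\Big)\,dm_{c_0}=I_c.$$

If $P=\pi$, then $v$ has the law $m_{c_0}$. By Lemma 4.1(ii),

$$EN\le(n+1)(1+\gamma)+\gamma E\int(c-c_0)^+.$$

By Jensen's inequality, the last expectation is at most $\log(I_{\bar c}/I_{c_0})$. ∎

*Proof of Theorem 2.2.* Averaging Lemma 4.1(iii) over $w$ gives (2.5). Inequality (2.6) follows because $\kappa_2=2+1/\gamma$, $a(u)\le\int c^+$, and $2\int_0^\infty uG\,du=\int c^2$.

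For $f\le0$ the two bounds in Lemma 4.1(iii) coincide. Writing $u=\int_0^u du'$ and changing the order of integration, we find

$$E(\xi(f)-1)^2=2|J|\int_0^\infty uGe^{-b}\,du=2|J|\int_0^\infty\big(e^{-b(u)}-e^{-b(\infty)}\big)\,du.\tag{4.2}$$

Averaging over $w$ gives (2.7).

Finally, $\tau\min(M,R)\le|\eta-1|$, and $N-1$ is at most the number of levels $U_j\le\min(M,R)$. Therefore, for every integer $k\ge1$,

$$\Pr(N>k+1)\le\Pr\big(|\eta-1|>k/(2\gamma)\big)+\Pr(\Pi_k>k),$$

where $\Pi_k$ is a Poisson variable with mean $k/2$. The last term decreases exponentially in $k$, which proves the assertion on $N$. ∎

The negative results use one obvious property of point-value estimators. If two potentials agree at all nodes of a run for the first one, then the run for the second one, with the same random element, is identical. The next lemma supplies sets on which a potential can be changed without being noticed too often.

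**LEMMA 4.2.** *Let a point-value estimator be applied to $c$, with $N_c<\infty$ a.s. Let $Z\ge0$ be a random variable with $EZ>2k>0$. Then there is an $m$ such that, among any $m$ disjoint measurable subsets of $D$, at least one set $A$ satisfies*

$$E[Z;\ \text{no node lies in }A]>k.$$

*Proof.* Choose $n\ge1$ with $E[Z;N_c\le n]>2k$, and put $m=2n$. If $N_c\le n$, at least $n$ of the sets contain no node. So the sum of the $m$ expectations exceeds $2nk=mk$. ∎

*Proof of Theorem 2.3.* Let $I_h<\infty$. Take $v$ with the density $\exp(\int h)/I_h$ with respect to $m_0$, and return $I_h\,\xi(f)$ with $f(s)=(c-h)(s,v(s))\le0$. This is unbiased by Lemma 4.1(i).

Now let $I_h=\infty$. We prove both negative assertions together by a gliding hump construction. Suppose that an estimator is unbiased on $K(h)$ or, in the continuous case, on the continuous members of $K$ below $h$. Let $T_k$ consist of the end points $(t_0,x_0,t,x)$. In the continuous case, add to $T_k$ all $(s_1,y_1,s_2,y_2)$ with $s_2-s_1\ge1/k$ and $|y_1|,|y_2|\le k$.

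Start with $h_0:=\min(h,0)$ and $r_0:=0$. Suppose that $h_{k-1}\le h$ and $r_{k-1}\ge0$ have been defined, that $h_{k-1}-h_0$ is bounded, and that $h_{k-1}=0$ on $\{h>r_{k-1}\}$. We obtain $h_k$ and $r_k$ in three steps.

*Step 1: raising the potential.* For an integer $l$, consider

$$\varphi:=h\,\min\{1,\ (h-r_{k-1})^+,\ (l-h)^+\}.$$

This function is bounded, satisfies $0\le\varphi\le h^+$, and vanishes outside $\{r_{k-1}<h<l\}$. As $l\to\infty$, the sum $h_{k-1}+\varphi$ increases to a function that is at least $h-\text{const}$. By monotone convergence, we can fix $l$, and the corresponding $\varphi=\varphi_k$, so that $g_k:=h_{k-1}+\varphi_k$ satisfies $I_{g_k}>2k$.

The potential $g_k\le h$ is bounded above and belongs to the class under consideration. Hence $E|\eta_{g_k}|>2k$. Let $m$ be given by Lemma 4.2 for $Z=|\eta_{g_k}|$.

*Step 2: cancelling the increase.* Choose a continuous function $\psi\le1$ with period one and mean zero, equal to one outside $(0,1/m)+\mathbb Z$. For $\delta>0$ and $j=0,\dots,m-1$, put

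$$X_{\delta,j}:=\int_{s_1}^{s_2}\varphi_k(s,v(s))\,\psi(s/\delta-j/m)\,ds,$$

where $v$ is the bridge with the end points $(s_1,y_1,s_2,y_2)$. We claim that, for small $\delta$,

$$E\exp(2^k|X_{\delta,j}|)\le2\quad\text{for all }j\text{ and all end points in }T_k.\tag{4.3}$$

The variables $X_{\delta,j}$ are uniformly bounded. For fixed end points they tend to zero on every path as $\delta\to0$, by the Riemann–Lebesgue lemma for periodic functions. This proves the claim in the measurable case.

In the continuous case, obtain all bridges from one Brownian path by linear correction of its increments. For each such path, the bridges with end points in $T_k$ are uniformly bounded and equicontinuous. The same is then true of the functions $\varphi_k(s,v(s))$. Since $\psi$ has mean zero over each period, $X_{\delta,j}\to0$ uniformly over $T_k$. Bounded convergence gives (4.3).

*Step 3: hiding the cancellation.* Fix such a $\delta$. The $m$ sets

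$$A_j:=\{(s,y)\in D:\ s/\delta-j/m\in(0,1/m)+\mathbb Z\}$$

are disjoint. By Lemma 4.2 and monotone convergence, there are an index $j$ and a number $r_k\ge\max(l,r_{k-1}+1)$ such that

$$E\big[|\eta_{g_k}|;\ \text{all nodes lie in }\{h\le r_k\}\setminus A_j\big]>k.\tag{4.4}$$

Put $\psi_k(s):=\psi(s/\delta-j/m)$, $X_k:=X_{\delta,j}$, and $h_k:=h_{k-1}+\varphi_k\psi_k$. This completes the induction.

The sets $\{\varphi_k>0\}$ are disjoint. Thus

$$c:=h_0+\sum_{k\ge1}\varphi_k\psi_k$$

is real-valued, and $c\le h$. It agrees with $g_k$ on the set occurring in (4.4). If the estimator stops a.s. for $c$, it follows that $E|\eta_c|>k$ for every $k$. So it is not unbiased for $c$.

It remains to check that $c$ belongs to the class. By (4.3), $E|X_k|\le2^{-k}$. Since $|\psi_k|\le2-\psi_k$, we obtain

$$\int|c|\le\int h^-+2\int h^++\sum_k|X_k|<\infty\quad\text{a.s.}$$

By convexity,

$$\exp\int c\le\exp\sum_k|X_k|\le\sum_k2^{-k}\exp(2^k|X_k|).\tag{4.5}$$

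Hence $I_c\le2$, and $c\in K(h)$.

If $h$ is continuous, the series defining $c$ is locally finite, since $r_k\to\infty$. So $c$ is continuous, and (4.5) holds for arbitrary end points. Any given end points belong to all but finitely many $T_k$, and each $X_k$ is bounded. Therefore $c\in K$. ∎

For the last theorem we use potentials depending on time alone. Let $\lambda$ be the normalized Lebesgue measure on $[t_0,t]$, and suppose that $\int_0^\infty u\Psi\,du=\infty$. For $j\ge1$, put

$$Q_j:=\min(\Psi(2^j),4^{-j}),\qquad q_j:=Q_j-Q_{j+1}\ge0.$$

Since $\Psi$ is monotone, $\sum4^j\Psi(2^j)=\infty$, and hence $\sum4^jQ_j=\infty$. As $Q_j=\sum_{i\ge j}q_i$, we obtain

$$\sum_j4^jq_j=\infty,\qquad\sum_j2^jq_j\le1.\tag{4.6}$$

Call a measurable function $f:[t_0,t]\to\{0,2,4,8,\dots\}$ *admissible* if $\lambda(f=2^j)\le q_j$ for all $j$. Call it *simple* if it takes finitely many values. For admissible $f$, the potential $-f$ belongs to the class of Theorem 2.4, and $I_{-f}=\exp(-\tau\int f\,d\lambda)$. Given a point-value estimator, write

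$$\Lambda(f):=E\big(N_{-f}+\eta_{-f}^2\big).$$

**LEMMA 4.3.** *Let the estimator be unbiased for $-f$ whenever $f$ is admissible. Let $f$ be simple and admissible, and let it vanish on an interval $J$ of positive length. Then $\Lambda$ is unbounded on the simple admissible functions that agree with $f$ outside $J$.*

*Proof.* We use the argument of the sequential information inequality [18]. Suppose that $\Lambda\le L$ on these functions, and put $\ell:=\lambda(J)$. Choose $j_0$ such that $2^{j_0}>\max f$ and $\sum_{j\ge j_0}q_j\le\ell/2$. Fix $j_1>j_0$. Below, $j$ runs over the indices in $[j_0,j_1]$ with $q_j>0$. Put $\Sigma:=\sum4^jq_j$.

Divide $J$ into $m$ equal cells. Let $g$ vanish outside $J$ and be constant on each cell. The cell values are independent, equal to $2^j$ with the probability

$$p_j(\theta):=\frac{q_j}{4\ell}\big(1+\theta\,2^{j-j_1}\big),\qquad0\le\theta\le1,$$

and equal to zero with the remaining probability $p_*(\theta)\ge3/4$.

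We have $\ell p_j(\theta)\le q_j/2$. By Chebyshev's inequality, $f+g$ is admissible with probability tending to one as $m\to\infty$, uniformly in $\theta$. Moreover, $I_{-f-g}$ converges in probability to

$$\Phi(\theta):=\exp\Big(-\tau\int f\,d\lambda-\tau\ell\sum2^jp_j(\theta)\Big).$$

By (4.6), the exponent is at least $-\tau$. Hence

$$\Phi(0)-\Phi(1)\ge\tfrac14\tau e^{-\tau}2^{-j_1}\Sigma.\tag{4.7}$$

Apply the estimator to $-f-g$, interrupting it after $n$ nodes. Let $\nu:=\min(N,n)$. Let $\zeta:=\eta$ if $N\le n$ and $|\eta|\le n$, and $\zeta:=0$ otherwise.

For a fixed $g$ with $f+g$ admissible, the exceptional event has probability at most $L/n$. By the Cauchy–Schwarz inequality, $|E\zeta-I_{-f-g}|\le L/\sqrt n$. For every $g$, both $\nu$ and $|\zeta|$ are at most $n$. Let $E_\theta$ include the average over $g$. For fixed $n$ and $m\to\infty$, we obtain

$$|E_\theta\zeta-\Phi(\theta)|\le L/\sqrt n+o(1),\qquad E_\theta\zeta^2\le L+o(1),\qquad E_\theta\nu\le L+o(1).\tag{4.8}$$

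The last two estimates are uniform in $\theta$.

For a fixed random element, the interrupted run is a finite decision tree in the cell values. The probability of a leaf is the product of the probabilities of the values in the distinct cells inspected. Therefore

$$\frac d{d\theta}E_\theta\zeta=E_\theta(\zeta W),$$

where $W$ is the sum of the logarithmic $\theta$-derivatives of these probabilities. Given the past, each newly inspected cell contributes a term with mean zero and second moment

$$i(\theta)=\sum\frac{(p_j')^2}{p_j}+\frac{(\sum p_j')^2}{p_*}\le\frac1{p_*}\sum\frac{(p_j')^2}{p_j}\le\frac{4^{-j_1}\Sigma}{3\ell}.$$

Hence $E_\theta W^2\le i(\theta)E_\theta\nu$. By (4.8) and the Cauchy–Schwarz inequality,

$$|E_1\zeta-E_0\zeta|\le(L+o(1))\,2^{-j_1}\sqrt{\Sigma/(3\ell)}.$$

Let $m\to\infty$ and then $n\to\infty$. Comparison with (4.7) gives $\Sigma\le16L^2e^{2\tau}/(3\ell\tau^2)$. This bound does not depend on $j_1$, which contradicts (4.6). ∎

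*Proof of Theorem 2.4.* If the integral is finite, then $E\int c^2\le2\tau\int_0^\infty u\Psi\,du<\infty$. Theorems 2.1 and 2.2 show that the one-step estimator has the required properties.

Suppose that the integral is infinite and that some estimator has these properties. Start with $f_0=0$ and $J_0=[t_0,t)$. Let a simple admissible function $f_{k-1}$ vanish on the half-open interval $J_{k-1}$. By Lemma 4.3, we can change it on the left half of $J_{k-1}$ to a simple admissible $f_k$ with $\Lambda(f_k)>2k$. By Lemma 4.2, the right half contains a half-open interval $J_k$ such that

$$E\big[N_{-f_k}+\eta_{-f_k}^2;\ \text{no node lies in }J_k\times R^d\big]>k.$$

The sequence $(f_k)$ is nondecreasing, and the value at each point is changed at most once. Its limit $f$ is therefore admissible. It agrees with $f_k$ outside $J_k$, so $\Lambda(f)>k$ for every $k$. This is a contradiction. ∎

## 5. FURTHER RESULTS ON LEVEL ESTIMATORS

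Theorem 2.4 describes what can be achieved from a tail bound alone. The factor $e^{-b(u)}$ in (2.5) gives much more if a trajectory cannot reach a high level of $c^-$ without spending some time at comparable levels. A related damping of the density matrix near Lennard-Jones singularities is used in [12] in the analysis of approximate path integral methods.

We call $V:D\to[0,\infty]$ *steep* if there are constants $\alpha>2$, $k\ge1$ and a Lipschitz function $\rho:R^d\to[0,\infty)$ such that

$$k^{-1}\rho(y)^{-\alpha}\le1+V(s,y)\le k\,\rho(y)^{-\alpha}.\tag{5.1}$$

One example is $\operatorname{dist}(y,F)^{-\alpha}$, for any nonempty closed set $F$ and $\alpha>2$. Another is $V(y)=\exp(\exp|y|^2)$, with $\rho=V^{-1/3}$. A steep function need not be continuous, and the estimator does not use $\rho$, $\alpha$, or $k$.

**PROPOSITION 5.1.** *Let $V$ be steep, and put $\beta:=1/2-1/\alpha$. There are constants $C,\delta>0$ such that, for all $u\ge0$,*

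$$E\Big[\,|\{s:V(s,w(s))>u\}|\,\exp\Big(-\int\min(V,u)\Big)\Big]\le C\exp(-\delta u^\beta).$$

*Proof.* It suffices to consider large $u$. Put $r:=(k/u)^{1/\alpha}$ and $\varepsilon:=u^{-1/2-1/\alpha}$. Fix $s$, and choose an interval $J\subset[t_0,t]$ of length $\varepsilon$ containing $s$. Let $A$ be the event that $|w(s')-w(s)|\le r$ for all $s'\in J$.

With a Brownian motion $B$ starting from zero at the time $t_0$, we can write

$$w(s)=x_0+B(s)+(s-t_0)(x-x_0-B(t))/\tau.$$

If $A$ fails, then either $\sup_{s'\in J}|B(s')-B(s)|>r/2$ or $|x-x_0-B(t)|>\tau r/(2\varepsilon)$. We have $r^2/\varepsilon\ge u^\beta$ and $r/\varepsilon\ge u^{1/2}$. The reflection principle and the Gaussian tail bound give

$$\Pr(A^c)\le C\exp(-\delta u^\beta),$$

uniformly in $s$.

Suppose that $A$ occurs and $V(s,w(s))>u$. By (5.1), $\rho(w(s))<r$. If $L$ is the Lipschitz constant of $\rho$, then $\rho(w(s'))\le(1+L)r$ on $J$. Thus, on $J$,

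$$1+V(s',w(s'))\ge k^{-2}(1+L)^{-\alpha}u=:2\theta u,\qquad\theta\le1/2.$$

For $u\ge1/\theta$, this implies $\int\min(V,u)\ge\theta u\varepsilon=\theta u^\beta$. We conclude that

$$E\Big[1\{V(s,w(s))>u\}\exp\Big(-\int\min(V,u)\Big)\Big]\le\Pr(A^c)+\exp(-\theta u^\beta).$$

Integration over $s$ completes the proof. ∎

**PROPOSITION 5.2.** *Let $c=c_1-V_1-\dots-V_m$, where $m\ge0$ and the $V_j$ are steep. Suppose that $c_1$ is real-valued, that $I_{\lambda c_1^+}<\infty$ for all $\lambda>0$, and that, for some $q>1$,*

$$E\,|\{s:|c_1(s,w(s))|>u\}|=O(u^{-q}),\qquad u\to\infty.$$

*Then the one-step estimator is unbiased, and $E|\eta|^p+EN^p<\infty$ for $1\le p<q$. In particular, all moments are finite if $c_1$ is bounded.*

*Proof.* Since $c^+\le c_1^+$, Theorem 2.1 gives unbiasedness. Put $V:=\sum V_j$. We have $\min(c^-,u)\ge\min(V,u)-c_1^+$, and therefore

$$G(u)e^{\kappa_pa(u)-b(u)}\le H(u)\exp\Big((\kappa_p+1)\int c_1^+\Big),$$

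where

$$H(u):=G(u)\exp\Big(-\int\min(V,u)\Big)\le\tau.$$

If $|c|>u$, then one of $|c_1|,V_1,\dots,V_m$ exceeds $u':=u/(m+1)$. Moreover, $\min(V,u)\ge\min(V_j,u')$ for each $j$. Proposition 5.1 and the assumption on $c_1$ give $EH(u)=O(u^{-q})$.

Choose $r$ with $1<r<q/p$. Since $EH^r\le\tau^{r-1}EH$, Hölder's inequality yields

$$E\big[G(u)e^{\kappa_pa(u)-b(u)}\big]=O(u^{-q/r}).$$

This expectation is also bounded in $u$. Hence the right-hand side of (2.5) is finite, and Theorem 2.2 gives the assertion. ∎

## 6. MANY-PARTICLE EXAMPLES

Consider finitely many particles with the positions $y^i\in R^3$, and put $r_{ij}:=|y^i-y^j|$. Let

$$c(y)=-W(y)-\sum_{i<j}\left\{\frac{e_{ij}}{r_{ij}}+4\varepsilon_{ij}\Big[\Big(\frac{\sigma_{ij}}{r_{ij}}\Big)^{12}-\Big(\frac{\sigma_{ij}}{r_{ij}}\Big)^{6}\Big]\right\}.\tag{6.1}$$

Here $e_{ij}\in R$, $\varepsilon_{ij}\ge0$, and $\sigma_{ij}>0$. The function $W$ is either steep or a polynomial bounded below. The values of $c$ on the null sets $r_{ij}=0$ are immaterial.

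Each Lennard-Jones term with $\varepsilon_{ij}>0$ becomes nonnegative after adding $\varepsilon_{ij}$. It is then steep, with $\alpha=12$ and $\rho=\min(r_{ij},1)$. A polynomial $W$ can be included in $c_1$ with any $q$, since all moments of $w(s)$ are bounded in $s$. Thus, *if all $e_{ij}=0$, the one-step estimator is unbiased, and both the estimator and its cost $N$ have moments of all orders.*

Now admit Coulomb terms of either sign, and suppose that no two particles coincide in $x_0$ or in $x$. We include these terms in $c_1$. Each process $z:=(w^i-w^j)/\sqrt2$ is a three-dimensional Brownian bridge with nonzero end points.

Near the ends of the time interval, the mean of $z(s)$ stays away from zero. Elsewhere, its variance does. Hence the density of $z(s)$ is bounded on a fixed neighborhood of the origin, uniformly in $s$. This gives $\Pr(|z(s)|<r)\le Cr^3$, so the tail condition of Proposition 5.2 holds with $q=3$.

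For the exponential moments, Hölder's inequality reduces the problem to one pair of particles and one half of the time interval. On the first half, the law of $z$ has a bounded density with respect to Wiener measure. The second half is treated by time reversal. For Brownian motion in $R^3$,

$$\sup_yE\int_0^\varepsilon|y+B(s)|^{-1}ds\le C\sqrt\varepsilon.$$

Khas'minskii's lemma (cf. [15]) states that, for $V\ge0$, the bound $\sup_yE\int_0^\varepsilon V(y+B)\,ds\le1/2$ implies $\sup_yE\exp\int_0^\varepsilon V(y+B)\,ds\le2$. Together with the Markov property, it gives $I_{\lambda c_1^+}<\infty$ for all $\lambda$. Thus, *for these end points, the one-step estimator for (6.1) is unbiased, and $\eta$ and $N$ have finite moments of every order $p<3$.* In particular, the variance is finite.

If some $\varepsilon_{ij}>0$, then $E\int c^-=\infty$, also conditionally on the points $(x_i)$, because $r^{-12}$ is not locally integrable in $R^3$. By Jensen's inequality, (3.1) is then infinite for every quadratic $c_0$, every partition, and every shift. So for such systems the series estimator analyzed in [17] has no expectation.

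## 7. COMMENTS AND OUTLOOK

Level estimators can take negative values. For functions of an unknown mean, this kind of obstruction was established in [7]. In the present setting it follows at once from Lemma 4.2. Suppose that a point-value estimator were nonnegative and unbiased for all bounded $c\le0$. Applied to $c=0$, the lemma gives a time interval $J$ with $E[\eta_0;\text{ no node lies in }J\times R^d]>1/3$. It would follow that $e^{-\lambda|J|}=I_{-\lambda1_J}>1/3$ for every $\lambda>0$, which is false.

The negative results have a definite scope. They concern methods that see only point values, and the counterexamples depend on time. Additional information about $c$, such as the bounds used in [5], may permit more. Theorem 2.4 shows that the square integrability condition is exact for classes defined by a tail bound. It does not assert that the finiteness of (2.7) is necessary for every method applied to an individual potential.

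The moment estimates were proved for the one-step estimator, and we report no simulations. On long time intervals the variance may be large compared with $I_c^2$. Example 3 shows that, when $c\le0$ and (2.7) is finite, it can be brought arbitrarily close to the variance of the path functional itself. The choice of $c_0$, $(t_i)$, and $P$ for efficient importance sampling with steep potentials remains to be studied.

Finally, Lemma 4.1 concerns a single path. Therefore Theorem 2.2 and the one-step case of Theorem 2.1 hold for any measurable process that can be sampled at finitely many times chosen one after another.
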